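# Stability of Bounded Recursions with Independent Inputs under Persistent Small Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner's treatment of stochastic approximation with state dependent noise assumes that the recursion generating the noise is insensitive, uniformly in time, to small errors committed at every step. We determine which recursions have this property, among those that are bounded, continuous, driven by i.i.d. inputs, and have a unique stationary law. Stability against nonrandom errors implies stability against feedback errors, even with a fixed preview of the inputs. It holds exactly when, to any prescribed accuracy, the recursion forgets everything about its past except the state of a finite automaton. If the stationary law has connected support, it is equivalent to synchronization in the mean, uniformly in the initial states. Errors that may depend on the whole future give a strictly stronger criterion. For a randomly rotated Möbius map of the circle, stability against errors of size $\varepsilon$ is lost at a preview of $c^*\log(1/\varepsilon)$ steps, with $c^*$ explicit.

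## 1. Introduction

This paper has two purposes. The first is to find out what a hypothesis of Kushner [1] really says. In Section 5 of [1], the algorithm

$$X_{n+1}=X_n-a_nQ(X_n,\xi_n),\qquad \xi_{n+1}=h(\xi_n,\psi_n,X_{n+1})\tag{1.1}$$

is analyzed by freezing the last argument of $h$. Hypothesis (A7) there asks that the frozen recursion, with a small error added at each step, stay close in probability to the exact recursion driven by the same inputs. The horizon tends to infinity. Which recursions satisfy this?

A recursion that forgets its initial state is an obvious candidate. But (A7) does not mention forgetting, and it compares only paths that start together. We show that forgetting is nevertheless forced, apart from a finite memory that small errors cannot alter. The recursion is assumed bounded and continuous, with i.i.d. inputs and a unique stationary law.

Hypothesis (A7) does not specify how the errors may depend on the inputs. The second purpose is to see when this matters. Under the same assumptions, nonrandom errors and feedback errors define the same class of stable recursions, while fully anticipating errors define a smaller one. For one family of circle maps we locate the transition between the two.

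For Markov noise, convergence of (1.1) can be proved without (A7) [2], and perturbation theory for Markov chains, such as [3], compares laws. Here paths are compared, as they must be if one asks whether a rounded simulation reproduces the true trajectory for all time. Synchronization of paths by common inputs is studied in [4], [5], [6], and it does not follow from ergodicity [7].

The closest converse results that we know are deterministic. Akin [8] showed that, for a single map, stability of an orbit under persistent errors forces its limit set to be a periodic orbit or an adding machine. Our automata are the random counterpart of these. Manjunath [9] relates loss of memory in driven systems to continuous dependence of the entire solutions on inputs and parameters. The sufficiency halves of our criteria follow the classical argument for total stability [10]. The contribution lies in the necessity halves and in the threshold.

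Section 2 gives the definitions. The criteria are stated and shown to be sufficient in Section 3, and necessity is proved in Section 4. Section 5 treats connected supports and returns to (1.1). The threshold is obtained in Section 6.

## 2. Perturbed Paths and Cells

The frozen parameter is dropped from the notation. The state space is $R^r$ or the unit circle in the plane, with the Euclidean distance. On the circle, an error $e$ is a rotation, $y+e$ is the rotated point, and $|e|$ is the distance between $y$ and $y+e$. Throughout, assume:

**(B1)** The $\psi_k$ are i.i.d., and $h(y,\psi)$ is bounded, measurable, and continuous in $y$.

**(B2)** The chain $\xi_{k+1}=h(\xi_k,\psi_k)$ has exactly one stationary law $\pi$. Its support is denoted by $S$.

Given (B1), condition (B2) follows from the mixing hypothesis (A6) of [1].

Let $M$ be a compact set, of diameter $D$, containing all states within distance 1 of the range of $h$. Initial states are taken in $M$, and $\varepsilon\le 1$. Put

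$$h_k=h(\cdot,\psi_k),\quad H_{j,k}=h_{k-1}\circ\cdots\circ h_j,\quad H_k=H_{0,k},\quad \mathcal F_k=\sigma(\psi_i,\ i<k).$$

Let $\Sigma$ be the support of the law of $h_0$ in $C(M,M)$. The exact and perturbed paths from $y$ are

$$\xi_k=H_k(y);\qquad \hat\xi_0=y,\quad \hat\xi_{k+1}=h_k(\hat\xi_k)+e_k,\quad |e_k|<\varepsilon. \tag{2.1}$$

Take the supremum of $E|\hat\xi_k-\xi_k|$ over $y$, $k$, and a class of error sequences. Denote it by

- $\omega_d(\varepsilon)$, if the $e_k$ are nonrandom;
- $\omega_L(\varepsilon)$, if $e_k$ is $\mathcal F_{k+L+1}$ measurable (*preview* $L$, where $L=0$ is ordinary feedback);
- $\omega_\infty(\varepsilon)$, if the $e_k$ are arbitrary random variables.

Then $\omega_d\le\omega_L\le\omega_\infty$. For initial states in $M$ that are independent of the inputs, (A7) for a given class of errors says that the corresponding modulus tends to zero with $\varepsilon$.

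Three elementary facts will be used.

**(F1)** Let $\kappa_n(\varepsilon)$ be the supremum of $|\hat\xi_k-\xi_k|$ over $k\le n$, $y\in M$ and all errors in (2.1), with the inputs held fixed. By uniform continuity, $\kappa_n(\varepsilon)\to0$ as $\varepsilon\to0$.

**(F2)** For each open $N\supset S$ and $\delta>0$, there is an $n$ such that every exact path visits $N$ by time $n$ with probability at least $1-\delta$. Otherwise there would be time averaged laws, over longer and longer horizons, giving mass at least $\delta$ to $M\setminus N$. A weak limit of these would be stationary, contrary to (B2).

**(F3)** The set $S$ is the closure of $\bigcup_{f\in\Sigma}f(S)$. This holds because $\pi$ is the image of $\mathrm{law}(h_0)\times\pi$ under the continuous map $(f,y)\mapsto f(y)$.

A *cell system with margin* $\varepsilon>0$ is a finite family of disjoint open sets $U_i\subset M$ covering $S$, with the following property. For each $f\in\Sigma$ and each $i$, there is a single $j$ such that

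$$f(y)+e\in U_j\quad\text{for all } y\in U_i,\ |e|<\varepsilon. \tag{2.2}$$

Once a path has entered a cell, its cell index evolves as a finite automaton driven by the inputs. Errors below the margin do not affect the index.

There is a canonical cell system $\mathcal C(\varepsilon)$ for each $\varepsilon$. Fix $z\in S$, $j\ge1$ and $f_0,\dots,f_{j-1}\in\Sigma$. Consider all paths $y_0=z$, $y_{i+1}=f_i(y_i)+e_i$ with $|e_i|<\varepsilon$. The set of their endpoints $y_j$ is called an *$\varepsilon$-cloud of length $j$*. Two points are put in the same cell if a finite chain of overlapping $\varepsilon$-clouds joins them.

Each cloud is a union of open balls of radius $\varepsilon$, so the cells are open and finite in number. They cover $S$, by (F3). For $f\in\Sigma$, the $\varepsilon$-neighborhood of the image of a cloud is again a cloud, and overlaps are preserved. This gives (2.2).

## 3. Criteria for Stability

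**Theorem 1.** *Under (B1) and (B2), the following are equivalent.*

(a) *$\omega_d(\varepsilon)\to0$ as $\varepsilon\to0$.*

(b) *$\omega_L(\varepsilon)\to0$ as $\varepsilon\to0$, for every finite $L$.*

(c) *For each $\delta>0$ there are a cell system and an integer $T$ such that, for every cell $U$,*
$$\sup_{y,z\in U}E|H_T(y)-H_T(z)|\le\delta. \tag{3.1}$$

**Theorem 2.** *Under (B1) and (B2), $\omega_\infty(\varepsilon)\to0$ if and only if, for each $\delta>0$, there are a cell system and an integer $T$ such that, for every cell $U$,*
$$E\sup_{y,z\in U}|H_T(y)-H_T(z)|\le\delta. \tag{3.2}$$

Clearly (b) implies (a). We now prove that (c) implies (b).

Fix $L$ and $\delta$, and take the cells and $T$ from (c). Choose $\gamma\in(0,\delta]$ so that each ball of radius $2\gamma$ centered in $S$ lies in one cell. Take $n$ from (F2) for the $\gamma$-neighborhood of $S$. By (F1), choose $\varepsilon$ below the margin so that

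$$P\{\kappa_{n+L+T}(\varepsilon)\ge\gamma\}\le\delta .$$

For $k\le n+L+T$, this gives $E|\hat\xi_k-\xi_k|\le(1+D)\delta$. Also, with probability at least $1-2\delta$, the two paths share a cell at some time up to $n$. By (2.2) they then share a cell at all later times.

For larger $k$, put $j=k-T$ and $z=H_{j-L,j}(\hat\xi_{j-L})$. The errors entering $\hat\xi_{j-L}$ are $\mathcal F_j$ measurable, so $(z,\xi_j)$ is independent of $H_{j,k}$. These two points share a cell with probability at least $1-2\delta$. Hence, by (3.1),

$$E|H_{j,k}(z)-\xi_k|\le(1+2D)\delta. \tag{3.3}$$

Moreover, $|\hat\xi_k-H_{j,k}(z)|$ is bounded by a time shift of $\kappa_{L+T}(\varepsilon)$. Thus $\omega_L(\varepsilon)\le(2+3D)\delta$, which proves (b).

Sufficiency in Theorem 2 follows from the same argument with $L=0$ and $z=\hat\xi_j$. Now $z$ need not be independent of $H_{j,k}$, but the cell containing $\xi_j$ is. So (3.2) again gives (3.3).

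## 4. Necessity of the Criteria

**Nonrandom errors.** The implication from (a) to (c) follows from a stronger statement. For every $\varepsilon$ and every cell $U$ of $\mathcal C(\varepsilon)$,

$$\limsup_{m\to\infty}\ \sup_{y,z\in U}E|H_m(y)-H_m(z)|\le2\omega_d(\varepsilon). \tag{4.1}$$

The method is to average over errors drawn at random, independently of the inputs. The averaged system is a Markov chain in a random environment, and martingale arguments of the kind used below are familiar in that subject [11].

Let $\eta_k$ be i.i.d., uniform on $\{|e|<\varepsilon\}$, and independent of the inputs. Consider

$$\zeta_{k+1}=h_k(\zeta_k)+\eta_k .$$

This is a Feller chain on $M$, so it has a stationary law $\hat\pi$. Every $f\in\Sigma$ maps the support of $\hat\pi$ into itself. That support therefore carries a stationary law of the exact chain, and by (B2) it contains $S$.

Let $u_{j,k}(y)$ be the mean of $\zeta_k$ over the $\eta$'s, with the inputs held fixed and $\zeta_j=y$. It depends only on $y$ and $\psi_j,\dots,\psi_{k-1}$. Each realization of the $\eta$'s is a nonrandom error sequence, so Fubini's theorem gives

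$$E|u_{0,m}(y)-H_m(y)|\le\omega_d(\varepsilon). \tag{4.2}$$

Define the pseudometrics $d_m(y,z)=E|u_{0,m}(y)-u_{0,m}(z)|$, $m\ge1$. The value $u_{0,m}(y)$ is the average of the bounded function $u_{1,m}$ over the $\varepsilon$-ball about $h_0(y)$. Hence

$$d_m(y,z)\le C_\varepsilon\, E|h_0(y)-h_0(z)|,$$

with $C_\varepsilon$ independent of $m$. So the $d_m$ are equicontinuous on $M\times M$.

Now give $\zeta_0$ the law $\hat\pi$, independently of everything else. For fixed $n$, the variables

$$Y_j=u_{j,n}(\zeta_j)=E[\zeta_n\mid\text{all inputs},\ \zeta_0,\eta_0,\dots,\eta_{j-1}],\qquad 0\le j\le n,$$

form a martingale. The state $\zeta_j$ has law $\hat\pi$ and is independent of $(\psi_i,\eta_i)_{i\ge j}$. So $E|Y_{j+1}-Y_j|^2$ depends only on $n-j$; call it $v_{n-j}$. Orthogonality of the increments gives $v_1+\dots+v_n\le D^2$ for every $n$. Therefore $v_m\to0$.

Let $\zeta'$ be a second copy of the chain, with the same initial state and inputs but independent $\eta$'s. Fix $j$ and take $n=j+m$. The two copies have the same $Y_0$, and $(\zeta_j,\zeta_j')$ is independent of $u_{j,n}$. Hence

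$$E\,d_m(\zeta_j,\zeta_j')\le2E|Y_j-Y_0|\le2(v_{m+1}+\dots+v_{m+j})^{1/2}\to0 .$$

By equicontinuity, $d_m\to0$ at each point of the support of the law of $(\zeta_j,\zeta'_j)$. Since $S\subset\operatorname{supp}\hat\pi$, this support contains every pair of points from a common $\varepsilon$-cloud of length $j$.

The triangle inequality extends the convergence to any two points of a cell, and equicontinuity makes it uniform on the cell. Together with (4.2), this proves (4.1) and completes Theorem 1.

Note that the number of clouds in a chain does not enter (4.1). The triangle inequality is applied to the $d_m$, which tend to zero, and (4.2) is used only at the two ends of the chain.

**Arbitrary errors.** Suppose that $\omega_\infty(\varepsilon)\to0$. Let $R^\varepsilon_{j,k}(y)$ be the set of states reachable at time $k$ from $y$ at time $j$, with the actual inputs and errors smaller than $\varepsilon$. Nearly worst errors can be selected measurably from a countable dense set, so

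$$E\operatorname{diam}R^\varepsilon_{j,k}(y)\le2\omega_\infty(\varepsilon). \tag{4.3}$$

Fix $\varepsilon$, and choose $\varepsilon'$ with $2\omega_\infty(\varepsilon')<\varepsilon$. Let $(\xi_k,h_k)$, $-\infty<k<\infty$, be the stationary exact process. It is ergodic, by (B2). Define

$$A_k=\bigcup_{j<k}R^{\varepsilon'}_{j,k}(\xi_j).$$

The sets in the union increase as $j$ decreases, so (4.3) gives $E\operatorname{diam}A_0<\varepsilon$. By ergodicity, $\operatorname{diam}A_k<\varepsilon$ for infinitely many $k>0$, w.p.1. Also $H_k(A_0)\subset A_k$.

Let $K$ be a compact subset of the $\varepsilon'$-cloud defined by $z,f_0,\dots,f_{j-1}$. The bounds on the errors are strict. So, by compactness, $K\subset A_0$ whenever $(\xi_{-j},h_{-j},\dots,h_{-1})$ is close enough to $(z,f_0,\dots,f_{j-1})$. This event has positive probability and is independent of $h_0,h_1,\dots$. It follows that

$$\operatorname{diam}H_k(K)<\varepsilon\quad\text{infinitely often, w.p.1.} \tag{4.4}$$

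Next let $K$ be any compact subset of a cell of $\mathcal C(\varepsilon')$, and let $y\in K$. We can cover $K$ by compact subsets $K_1,\dots,K_p$ of $\varepsilon'$-clouds, so that $y\in K_1$ and each later $K_i$ meets an earlier one. To do so, cover $K$ by small closed balls, and join their centers to $y$ by chains of two-point sets.

Suppose that $H_{k-1}(K_i)$ meets $R^\varepsilon_{0,k-1}(y)$ and that $\operatorname{diam}H_k(K_i)<\varepsilon$. Then $H_k(K_i)\subset R^\varepsilon_{0,k}(y)$, and this inclusion persists at all later times. By (4.4) and induction on $i$, we have $H_k(K)\subset R^\varepsilon_{0,k}(y)$ for all large $k$, w.p.1. Thus, by (4.3),

$$\limsup_{k\to\infty} E\operatorname{diam}H_k(K)\le2\omega_\infty(\varepsilon). \tag{4.5}$$

Finally, if $U$ is a cell, (2.2) shows that the closure of $h_0(U)$ is w.p.1 a compact subset of a cell. Conditioning on $h_0$ and using Fatou's lemma gives (4.5) with $U$ in place of $K$. There are finitely many cells and $\varepsilon$ is arbitrary, so Theorem 2 follows.

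## 5. Connected Supports and the Adaptive Algorithm

Put

$$\Delta(m)=\sup_{y,z\in M}E|H_m(y)-H_m(z)| .$$

Conditioning on $h_0$ shows that $\Delta(m)$ is nonincreasing. Call its limit $\Delta_\infty$. The recursion is said to *synchronize* if $\Delta_\infty=0$.

**Theorem 3.** *Assume (B1) and (B2), and let $S$ be connected. Then, for every finite $L$,*

$$\tfrac12\Delta_\infty\le\omega_d(0+)\le\omega_L(0+)\le\Delta_\infty. \tag{5.1}$$

*Furthermore, $\omega_\infty(0+)=0$ implies $E\operatorname{diam}H_m(S)\to0$. The converse holds if $h$ takes its values in $S$.*

*Proof.* The comparison in Section 3, made without cells, gives $\omega_L(\varepsilon)\le\Delta(T)+E\kappa_{L+T}(\varepsilon)$. Letting $\varepsilon\to0$ and then $T\to\infty$ yields the last inequality in (5.1).

In any cell system, the connected set $S$ lies in one cell $U$. By (F3) and (2.2), each $f\in\Sigma$ maps $U$ into itself. By (F2), any two exact paths are both in $U$ at a large fixed time, with probability uniformly close to one. Applying (4.1) from that time on gives $\Delta_\infty\le2\omega_d(\varepsilon)$ for every $\varepsilon$.

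The second assertion follows from Theorem 2, since $S\subset U$ and $E\operatorname{diam}H_m(S)$ is nonincreasing. For the converse, use the open 1-neighborhood of $S$ as the only cell. ∎

In particular, suppose that $S$ is connected, is not a point, and is mapped *onto* itself by the $h_k$. Then (A7) with unrestricted errors always fails.

There is a pathwise consequence for (1.1). Let $(X_0,\xi_0)$ be independent of the inputs. Let $h$ be bounded, and uniformly continuous in its last argument, uniformly in the others, as in (A8) of [1]. Suppose that $X_n\to x^*$ in probability. Suppose also that the recursion frozen at $x^*$ satisfies (B1), (B2) and (a), with $S$ connected. Then

$$E|\xi_n-\bar\xi_n|\to0,$$

where $\bar\xi_n$ is the frozen process driven by the same inputs, from any initial state.

Indeed, $\xi_n$ is a perturbed path of the frozen recursion whose errors tend to zero in probability. By (F1), $\xi_n-H_{n-T,n}(\xi_{n-T})\to0$ in probability. The point $H_{n-T,n}(\xi_{n-T})$ is within $\Delta(T)$ of $\bar\xi_n$ in the mean, and $\Delta(T)\to0$ by (5.1).

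Two examples show what the criteria distinguish.

*The automaton can be nontrivial.* Let $h(y,\psi)=\sigma\,\mathrm{sat}(4y+u)$. Here sat truncates to $[-1,1]$, $\sigma$ is a fair sign, and $u$ is uniform on $[-2,2]$ and independent of $\sigma$. Every path is absorbed in $S=\{-1,1\}$. The cells $\pm(3/4,5/4)$ satisfy (3.2) with $T=1$ and $\delta=0$. So the recursion is stable against all errors, although the paths from $1$ and $-1$ never meet.

*A negative Liapunov exponent is not enough.* On the circle, let the angle $\phi$ go to $\phi+\psi+\frac14\sin2(\phi+\psi)$, with $\psi$ uniform. The exponent $E\log(1+\frac12\cos2\psi)$ is negative, and $S$ is the whole circle. But antipodal points stay antipodal, so $\Delta_\infty=2$. By (5.1), $\omega_d(\varepsilon)\ge1$ for every $\varepsilon$.

## 6. A Preview Problem

A recursion can be stable for each fixed preview and unstable for unlimited preview. We now find, for one family, how much preview is needed to destabilize it.

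Fix $0<b<1$. On the circle $|z|=1$, let

$$h(z,\psi)=g(\psi z),\qquad g(z)=\frac{z+b}{1+bz}, \tag{6.1}$$

with $\psi$ uniform on the circle. This describes the direction of the state of a planar linear system that is randomly rotated and then stretched. The exact sequence $\xi_1,\xi_2,\dots$ is i.i.d., so (B2) holds, and $S$ is the circle. Define

$$\Lambda(q)=\log E|g'(\psi)|^q=\log\frac1{2\pi}\int_0^{2\pi}\Big(\frac{1-b^2}{|1+be^{it}|^2}\Big)^q dt .$$

This function is strictly convex and vanishes at $0$ and $1$, so it is negative between them. Put

$$c^*=\min_{0<q<1}\frac{1+q}{|\Lambda(q)|}. \tag{6.2}$$

**Theorem 4.** *For the recursion (6.1), let $L=\lfloor c\log(1/\varepsilon)\rfloor$ with $c>0$, and let $\varepsilon\to0$. If $c<c^*$, then $\omega_L(\varepsilon)\to0$. If $c>c^*$, then $\liminf\omega_L(\varepsilon)\ge4/\pi$.*

*Proof.* Constants $C$ do not depend on $\varepsilon$. Every Möbius automorphism $G$ of the disc satisfies

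$$|G(y)-G(z)|=|y-z|\,|G'(y)|^{1/2}|G'(z)|^{1/2},\qquad 1-|G(a)|^2=(1-|a|^2)|G'(a)|, \tag{6.3}$$

$$\|G\|:=\max_{|z|=1}|G'(z)|\le\frac4{1-|G^{-1}(0)|^2}. \tag{6.4}$$

For fixed $z$ on the circle, the chain rule writes $|H_m'(z)|$ as a product of $m$ independent copies of $|g'(\psi)|$. Since $g^{-1}(z)=-g(-z)$, the same is true of $|(H_m^{-1})'(z)|$, apart from one bounded factor. Thus, for $0\le q\le1$,

$$E|H_m'(z)|^q=e^{m\Lambda(q)},\qquad E|(H_m^{-1})'(z)|^q\le Ce^{m\Lambda(q)}. \tag{6.5}$$

By (6.3), (6.5) and Schwarz's inequality, $\Delta(m)\le2e^{m\Lambda(1/2)}\to0$.

**The case $c>c^*$.** Choose $q\in(0,1)$ and $\gamma>0$ with $c|\Lambda(q)|-q=1+2\gamma$. Define the targets

$$r_k=H_{k,k+L}^{-1}(1).$$

Each $r_k$ is uniform on the circle and depends only on $\psi_k,\dots,\psi_{k+L-1}$. Let the error $e_k$ move $h_k(\hat\xi_k)$ to $r_{k+1}$ if these points are less than $\varepsilon$ apart, and let it be zero otherwise. This rule has preview $L$.

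The points $h_k(r_k)$ and $r_{k+1}$ are the images of $1$ and $h_{k+L}^{-1}(1)$ under $H^{-1}_{k+1,k+L}$. That map is independent of $h_{k+L}$. By (6.3), (6.5), and the inequalities of Schwarz and Markov,

$$P\{|h_k(r_k)-r_{k+1}|\ge\varepsilon\}\le C\varepsilon^{-q}e^{L\Lambda(q)}\le C\varepsilon^{1+2\gamma}. \tag{6.6}$$

Take $n=\lceil\varepsilon^{-1-\gamma}\rceil$. With probability tending to one, the event in (6.6) occurs for no $k<n$. In that case a path that has reached a target stays on the targets until time $n$.

Until it first reaches a target, $\hat\xi$ coincides with $\xi$. For $i\ge1$, the event $\{|\xi_{iL}-r_{iL}|<\varepsilon\}$ belongs to $\mathcal F_{(i+1)L}$. Its conditional probability given $\mathcal F_{iL}$ is at least $\varepsilon/\pi$. Since $n\varepsilon/L\to\infty$, a target is reached by time $n$ with probability tending to one.

Hence $P\{\hat\xi_n=r_n\}\to1$. But $r_n$ is uniform and independent of $\xi_n$, so $E|r_n-\xi_n|=4/\pi$.

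**The case $c<c^*$.** Put

$$J(v)=\max_{0\le q\le1}\big(|\Lambda(q)|-qv\big).$$

The condition $c<c^*$ says that $cJ(1/c)<1$. By continuity, there are $v,\beta,\gamma>0$ with

$$c(v+\beta)<1-\gamma,\qquad c\,(J(v)+\beta)<1-2\gamma. \tag{6.7}$$

Call a time $j\ge L$ *quiet* if $\|H_{j-m,j}\|\le\varepsilon^{\gamma-1}$ for all $m\le L$. This event depends only on $\psi_{j-L},\dots,\psi_{j-1}$. We first show that, for small $\varepsilon$,

$$P\{j\text{ is quiet}\}\ge\varepsilon^{1-2\gamma}. \tag{6.8}$$

Let $z_m=H_{j-m,j}^{-1}(0)$ and $s_m=-\log(1-|z_m|^2)$. Since $z_m=\psi_{j-m}^{-1}g^{-1}(z_{m-1})$, we can write $z_m=|z_m|w_m$, where $w_1,w_2,\dots$ are i.i.d. and uniform on the circle. By (6.3),

$$s_0=0,\qquad s_{m+1}-s_m=\log\frac{|1-bz_m|^2}{1-b^2}.$$

Let $Z_m$ be the last expression with $w_m$ in place of $z_m$. The $Z_m$ are bounded and i.i.d., with $Ee^{-qZ_m}=e^{\Lambda(q)}$.

The increments of $s_m$ are bounded. Also, there is an $s^*>0$ such that $s_{m+1}-s_m\le Z_m+\beta$ whenever $s_m\ge s^*$. Starting from the last index at which $s$ was below $s^*$, we get

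$$\max_{m\le L}s_m\le C+\beta L+\max_{1\le i\le m\le L}\ \sum_{i\le l<m}Z_l. \tag{6.9}$$

Cramér's theorem [12], for bounded i.i.d. variables, states that

$$\lim_{p\to\infty}\frac1p\log P\{Z_1+\dots+Z_p\le vp\}=\inf_{q\ge0}\big(qv+\Lambda(q)\big).$$

The right side is $-J(v)$, since $\Lambda(q)\ge0$ for $q\ge1$. Fix $p$ so that this probability is at least $e^{-p(J(v)+\beta)}$, and divide the indices $1,\dots,L$ into blocks of length $p$. With probability at least $e^{-L(J(v)+\beta)}$, every complete block has sum at most $vp$. On that event, the right side of (6.9) is at most $C+(v+\beta)L$. Now (6.4) and (6.7) give (6.8).

At a quiet time, the preview is of almost no use. The point $z=H_{j-L,j}(\hat\xi_{j-L})$ is $\mathcal F_j$ measurable, and telescoping with (6.3) gives

$$|\hat\xi_j-z|\le\varepsilon\sum_{m<L}\|H_{j-m,j}\|\le L\varepsilon^\gamma. \tag{6.10}$$

Next we bound what arbitrary errors can do afterwards. The states reachable from an arc form an arc. Since $E|g'(\psi)|=1$, one application of $h_k$ preserves the expected length of an $\mathcal F_k$ measurable arc. The error then adds at most $4\varepsilon$. So, starting from an $\mathcal F_j$ measurable arc $I$ at time $j$,

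$$E[\text{length of the arc reachable at time }k\mid\mathcal F_j]\le|I|+4\varepsilon(k-j). \tag{6.11}$$

Let $n=\lceil\varepsilon^{\gamma-1}\rceil$. For $k<3n$, (6.11) gives $E|\hat\xi_k-\xi_k|\le12n\varepsilon$, which tends to zero.

For $k\ge3n$, consider the interval $[k-2n,k-n]$. Quietness at times spaced $L$ apart gives independent events. By (6.8), the probability that the interval contains no quiet time is at most

$$\rho_\varepsilon=\exp\big(-\varepsilon^{1-2\gamma}\lfloor n/L\rfloor\big)\to0 .$$

The event that the first quiet time in the interval is $j$ belongs to $\mathcal F_j$. On this event, (6.10) places $\hat\xi_j$ in an $\mathcal F_j$ measurable arc about $z$, of length at most $4L\varepsilon^\gamma$. The arc reachable from it at time $k$ contains both $\hat\xi_k$ and $H_{j,k}(z)$. Given $\mathcal F_j$, the mean distance from $H_{j,k}(z)$ to $\xi_k$ is at most $\Delta(n)$. Using (6.11) and summing over $j$,

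$$E|\hat\xi_k-\xi_k|\le2\rho_\varepsilon+4L\varepsilon^\gamma+8n\varepsilon+\Delta(n).$$

The right side tends to zero, and does not depend on $k$, the initial state, or the errors. ∎

*Remark.* The Liapunov exponent of (6.1) is $-\lambda$, where $\lambda=-\log(1-b^2)$. A preview of $\lambda^{-1}\log(1/\varepsilon)$ steps typically locates the target to within about $\varepsilon$, and one might expect this to be the threshold. It is too short. A path must wait about $1/\varepsilon$ steps to reach a target, and rare quiet stretches shake it off sooner than that. As $b\to0$, $|\Lambda(q)|/\lambda\to q(1-q)$ uniformly on $[0,1]$. Hence $\lambda c^*\to3+2\sqrt2$.

## 7. Conclusions

For bounded continuous recursions with i.i.d. inputs and a unique stationary law, the stability hypothesis of [1] has been characterized for nonrandom errors, errors with a fixed preview, and arbitrary errors. The first two classes give the same condition. The third differs from it by the interchange of a supremum and an expectation. When the stationary law has connected support, a recursion can tolerate persistent small errors only by forgetting its initial state.

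The preview threshold was found only for the family (6.1). Dependent inputs, and unbounded or discontinuous recursions, have not been treated.
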